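# Breaking the $\sqrt n$ Iteration Bound for Nearest Euclidean Distance Matrix Problems with Low-Dimensional Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for the nearest Euclidean distance matrix problem on $n$ points is known to converge quadratically near the solution. In this paper, we give a deterministic modification that converges from every starting point and retains the quadratic rate. If the solution has embedding dimension $r\ge1$, the method reduces the dual residual by a factor $\varepsilon$ in $O(\min\{(nr)^{1/3},\sqrt n\}\log^4n\,\log(n/\varepsilon))$ steps. Each step uses at most one spectral decomposition and one linear system of order $n$, both computed exactly. This lowers the power of $n$ in the $\sqrt n$ bound of path-following methods whenever $r\le n^{1/2-\eta}$ with $\eta>0$ fixed. For bounded $r$, the count is $O(n^{1/3}\log^5n+\log\log(1/\varepsilon))$, uniformly in the data. The method does not need to know $r$, and strict complementarity is not assumed. We also treat positive $H$-weights, with larger linear systems and a bound that depends on the ratio of the weights.

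**Key words.** Euclidean distance matrix, Newton method, iteration complexity, quadratic convergence

**AMS subject classifications.** 49M15, 90C22, 90C25, 90C60

## 1. Introduction

Measured distances are seldom consistent with a configuration of points. In multidimensional scaling and molecular conformation, they are therefore often replaced by the nearest Euclidean distance matrix (EDM). Qi [18] proposed a Newton method for this task and proved its local quadratic convergence. Our purpose is to turn that theorem into a global one, with a worst-case step count that benefits from a low embedding dimension. We first describe the problem and the known results.

Let $\mathcal S^n$, $n\ge2$, be the space of symmetric matrices with the Frobenius norm, and let $\mathcal S^n_h$ be its subspace of matrices with zero diagonal. Write $e$ for the vector of ones, and put
$$J:=I-ee^T/n,\qquad \mathcal K^n_+:=\{X\in\mathcal S^n:\ JXJ\succeq0\}.$$
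By Schoenberg's theorem, $-X$ is an EDM exactly when $X\in\mathcal S^n_h\cap\mathcal K^n_+$, and its embedding dimension is then $\operatorname{rank}(JXJ)$. With the sign convention of [18], the problem for given $D\in\mathcal S^n$ is
$$\min\ \tfrac12\|X-D\|^2\quad\text{s.t.}\quad X\in\mathcal S^n_h\cap\mathcal K^n_+.\tag{1}$$
Its $H$-weighted version, with $\circ$ the entrywise product, is
$$\min\ \tfrac12\|H\circ(X-D)\|^2\quad\text{s.t.}\quad X\in\mathcal S^n_h\cap\mathcal K^n_+.\tag{2}$$
We denote the solution by $X^*$ and set $r:=\operatorname{rank}(JX^*J)$ and $\bar r:=\max\{r,1\}$. No rank constraint is imposed.

Let $\Pi_{\mathcal K^n_+}$ be the projection onto $\mathcal K^n_+$. The dual of (1) is
$$\min_{y\in\mathbb R^n}\ \theta(y):=\tfrac12\|\Pi_{\mathcal K^n_+}(D+\operatorname{Diag}y)\|^2-\tfrac12\|D\|^2,\tag{3}$$
and a minimizer $y^*$ gives $X^*=\Pi_{\mathcal K^n_+}(D+\operatorname{Diag}y^*)$. Put $F:=\nabla\theta$. Building on Qi and Sun [19], the paper [18] studies the iteration
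$$y^{k+1}=y^k-V_k^{-1}F(y^k),\qquad V_k\in\partial F(y^k),\tag{4}$$
where $\partial F$ is Clarke's generalized Jacobian. Its main results [18, Thms. 3.3 and 3.5] say that $\partial F(y^*)$ consists of positive definite matrices and that (4) converges quadratically when started close enough to $y^*$. They give neither the size of that neighborhood nor the number of steps needed to reach it.

Other methods for (1) include alternating projections [12, 13] and interior point methods [1, 23]. The best worst-case iteration bound that we know from the literature has the order $\sqrt n\log(1/\varepsilon)$, whatever the value of $r$. It follows from short-step interior point theory [17], and Dai, Diao, Liu, and Zhang [8] recently obtained the same order for a smoothing Newton method on symmetric cones. Song and Zhang [20, 21] have improved the complexity of semidefinite programming, but their iteration count remains of order $\sqrt n$, up to logarithms, when there are about $n$ constraints. For semismooth Newton methods, Alphonse et al. [2, 3] combine global rates with asymptotic superlinear convergence, and Feng, Ding, and Li [11] weaken the hypotheses for local quadratic convergence.

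Our main result, Theorem 3.5, concerns a Newton method that converges globally and, eventually, quadratically. From any $y^0$, it finds $y$ with $\|F(y)\|\le\varepsilon\|F(y^0)\|$ in
$$O\Big((1+\ell)\big(\min\{(n\bar r)^{1/3},\sqrt n\}\log^5n+\log\log(1/\varepsilon)\big)\Big)\tag{5}$$
steps. Here $\ell\le\min\{r,\log_n(1/\varepsilon)\}$, and $\ell=O(1)$ if the positive eigenvalues of $JX^*J$ lie within a factor $n^{O(1)}$ of one another. The power of $n$ is thus $1/3$ for bounded $r$. It is not improved when $r\ge\sqrt n$.

The method rests on a smoothing of (3) with two properties. Its error depends only on the small *positive* eigenvalues at the solution, of which there are at most $r$. At the same time, its third derivative is controlled by its second, with only a logarithmic dependence on $n$.

Several ingredients come from earlier work. A smoothing that vanishes on the negative axis is used by Liang, Sun, and Toh [14], and thresholding rules that leave large arguments unchanged are familiar in statistics [10]. Third-derivative bounds of our type go back to Bach [4]; see [22] for their link to self-concordance. The acceleration scheme is that of Monteiro and Svaiter [15]. The exponent $2/3$ that it yields for Newton steps of limited radius was found by Carmon et al. [7]; see also Doikov [9]. Our contribution is the construction and analysis of a spectral smoothing with both properties, and the resulting bound (5).

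The paper is organized as follows. Section 2 shows that every generalized Hessian of $\theta$, at every point, has eigenvalues in $[1/n,1]$, and it introduces the smoothing. Section 3 contains the algorithm and its analysis. Section 4 treats problem (2). Section 5 gives instances with $r=1$ on which (4) needs almost $n$ steps to attain an accuracy that the new method attains in $O(n^{1/3}\log^5n)$ steps. We conclude in section 6.

## 2. Preliminaries

We first isolate the properties of (3) that the analysis needs. We then define the smoothing and estimate its error.

### 2.1. Notation and the structure of the dual function

A scalar function acts on a symmetric matrix through its eigenvalues. In particular, $\Pi(A):=\max\{A,0\}$ is the projection onto the positive semidefinite cone. We write $p[a,b]$ and $p[a,b,c]$ for the first and second divided differences of $p$. Constants in $O(\cdot)$ are absolute unless a parameter is declared bounded.

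The projection formula of Gaffke and Mathar [12] can be written as
$$\Pi_{\mathcal K^n_+}(A)=(A-JAJ)+\Pi(JAJ).\tag{6}$$
Its two summands are orthogonal. Hence
$$\theta(y)=q(y)+\tfrac12\|\Pi(B(y))\|^2,\qquad B(y):=C+\mathcal A^*y,\tag{7}$$
where $C=JDJ$, $\mathcal A^*h=J(\operatorname{Diag}h)J$, and $q$ is quadratic. The Hessian $M$ of $q$ satisfies $h^TMh=\|h\|^2-\|\mathcal A^*h\|^2$, so
$$M=I-J\circ J=\frac2nI-\frac1{n^2}ee^T.$$
Its eigenvalues are $1/n$ and $2/n$. This already strengthens [18, Thm. 3.3].

**Proposition 2.1.** *For problem (3), every $y\in\mathbb R^n$, and every $V\in\partial F(y)$, we have $n^{-1}I\preceq V\preceq I$. Both constants are sharp for every $D$.*

*Proof.* The function $\theta-q$ is convex, and $F$ is $1$-Lipschitz because projections are nonexpansive. Thus $M\preceq F'(y)\preceq I$ wherever $F$ is differentiable. These inequalities pass to limits and convex combinations. For large $t$, the matrix $B(-te)$ is negative definite on $e^\perp$, so $F'(-te)=M$. Likewise, $B(te)$ is positive definite on $e^\perp$, so $F'(te)=I$. ∎

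Until the end of section 3, we use only that $\theta$ has the form (7) on a Euclidean space, that $B(y)\in\mathcal S^n$, and that
$$\kappa^{-1}I\preceq M\preceq I,\qquad \|\mathcal A^*h\|\le\|h\|\ \text{ for all }h,\qquad \kappa\ge n\ge2.\tag{8}$$
For problem (3), we take $\kappa=n$. Under (8), the minimizer $y^*$ is unique and
$$\kappa^{-1}\|y-y^*\|\le\|F(y)\|\le2\|y-y^*\|.\tag{9}$$
Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the positive eigenvalues of $B^*:=B(y^*)$. For problem (3), formula (6) gives $JX^*J=\Pi(B^*)$, so this $r$ is the embedding dimension.

### 2.2. A one-sided smoothing

Put $m:=\lceil\log_2\kappa\rceil+2$ and $\gamma:=\int_0^1(1-t^m)^2\,dt\in(0,1)$. Define $p$ by $p(0)=0$ and
$$p'(t):=\begin{cases}0,&t\le0,\\ 2t^m-t^{2m},&0\le t\le1,\\ 1+30\gamma(t-1)^2(2-t)^2,&1\le t\le2,\\ 1,&t\ge2.\end{cases}$$

**Lemma 2.2.** *The function $p$ is twice continuously differentiable, and*

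(i) *$0\le p(t)\le\max\{t,0\}$, with $p(t)=\max\{t,0\}$ for $t\notin(0,2)$;*

(ii) *the function $\pi:=\min\{p',1\}$ is nondecreasing, and $0\le\pi\le p'\le3\pi$;*

(iii) *$|p''|\le2m(p'+1/\kappa)$.*

*Proof.* The pieces of $p'$ match at $0$, $1$, and $2$, and their derivatives vanish there. Their integrals over $[0,1]$ and $[1,2]$ are $1-\gamma$ and $1+\gamma$, so $p(2)=2$. On $[0,1]$, the function $p'$ increases from $0$ to $1$. On $[1,2]$, it lies between $1$ and $1+30/16<3$. This gives (i) and (ii).

On $[0,1]$, we have $p''(t)=2mt^{m-1}(1-t^m)\ge0$. This is at most $2m\,2^{1-m}\le m/\kappa$ for $t\le1/2$, and at most $2mp'(t)$ for $t\ge1/2$. On $[1,2]$, with $s=t-1$,
$$|p''(t)|=60\gamma\,|s(1-s)(1-2s)|\le6\le2mp'(t).$$
Elsewhere $p''=0$. ∎

For $\mu>0$, let $p_\mu(t):=\mu p(t/\mu)$ and $\Psi_\mu(t):=\int_0^tp_\mu$. The smoothed dual function is
$$\theta_\mu(y):=q(y)+\operatorname{trace}\Psi_\mu(B(y)).$$
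Suppose that $A=P\operatorname{Diag}(\beta)P^T$ with $P$ orthogonal. For $Z\in\mathcal S^n$, put $W=P^TZP$. The function $\Phi(A):=\operatorname{trace}\Psi_\mu(A)$ is of class $C^3$, has gradient $p_\mu(A)$, and satisfies the Daleckii–Krein formulas (see [5, Chap. V])
$$\begin{aligned}D^2\Phi(A)[Z,Z]&=\sum_{i,j}p_\mu[\beta_i,\beta_j]\,W_{ij}^2,\\ D^3\Phi(A)[Z,Z,Z]&=2\sum_{i,j,k}p_\mu[\beta_i,\beta_j,\beta_k]\,W_{ij}W_{jk}W_{ki}.\end{aligned}\tag{10}$$
Since $0\le p_\mu'\le3$, the function $\Phi$ is convex with a $3$-Lipschitz gradient. Therefore
$$\langle p_\mu(A)-p_\mu(A'),\,A-A'\rangle\ge\tfrac13\|p_\mu(A)-p_\mu(A')\|^2\tag{11}$$
and
$$\kappa^{-1}I\preceq\nabla^2\theta_\mu\preceq4I.\tag{12}$$

Let $y_\mu$ be the minimizer of $\theta_\mu$. Let $s(\mu)$ be the largest of $\lambda_1,\dots,\lambda_r$ that is less than $2\mu$, with $s(\mu):=0$ if there is none.

**Proposition 2.3.** *For every $\mu>0$,*
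$$\|y_\mu-y^*\|\le\min\{2\mu\sqrt{\kappa r},\ \kappa^2s(\mu)\}.$$

*Proof.* For each eigenvalue $\lambda_i\in(0,2\mu)$ of $B^*$, choose $\tilde\lambda_i\in(0,2\mu)$ with $p_\mu(\tilde\lambda_i)=\lambda_i$. Form $\tilde B$ from $B^*$ by making these replacements and keeping the eigenvectors. Lemma 2.2(i) gives
$$p_\mu(\tilde B)=\Pi(B^*),\qquad \|\tilde B-B^*\|\le2\mu\sqrt r.$$
Put $d:=y_\mu-y^*$ and $Z:=p_\mu(B(y_\mu))-p_\mu(\tilde B)$. Subtracting the two optimality conditions yields $Md+\mathcal AZ=0$, where $\mathcal A$ is the adjoint of $\mathcal A^*$. By (11),
$$\begin{aligned}\langle d,Md\rangle&=-\langle B(y_\mu)-\tilde B,Z\rangle-\langle\tilde B-B^*,Z\rangle\\&\le-\tfrac13\|Z\|^2+2\mu\sqrt r\,\|Z\|\ \le\ 3r\mu^2.\end{aligned}$$
The first bound now follows from (8).

For the second, note that $\nabla\theta_\mu(y^*)=\mathcal A(p_\mu(B^*)-\Pi(B^*))$. By Lemma 2.2(i), its norm is at most $\sqrt r\,s(\mu)$. Thus (12) gives $\|d\|\le\kappa\sqrt r\,s(\mu)\le\kappa^2s(\mu)$. ∎

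The zero and negative eigenvalues of $B^*$ do not enter either bound. Moreover, $y_\mu=y^*$ as soon as $2\mu\le\lambda_r$.

## 3. Global and quadratic convergence

We show that $\theta_\mu$ becomes self-concordant after scaling, use this to minimize it, and then let $\mu$ decrease.

A *step* consists of at most one spectral decomposition of a matrix $B(y)$ and at most one linear system with matrix $\nabla^2\theta_\mu(y)+\tau I$, where $\tau\ge0$. Both are assumed exact. The decomposition supplies $F(y)$, $\nabla\theta_\mu(y)$, and $\nabla^2\theta_\mu(y)$. For problem (3), formula (10) shows that the Hessian has the same structure as the matrix $V_k$ in [18, Lemma 5.1]. Throughout this section,
$$\varrho:=\mu/(11m).$$

### 3.1. The third derivative of $\theta_\mu$

**Proposition 3.1.** *For all $y$ and $h$,*
$$|D^3\theta_\mu(y)[h,h,h]|\le\frac2\varrho\,\|h\|\,D^2\theta_\mu(y)[h,h].$$

*Proof.* Set $w(a,b):=p_\mu[a,b]+1/\kappa$, and let $a\ge b\ge c$ with $a>c$. The number $p_\mu[a,b,c]$ is the integral of $p_\mu''$ against the hat function on $[c,a]$ whose peak, at $b$, has height $1/(a-c)$. Lemma 2.2(iii) therefore gives
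$$|p_\mu[a,b,c]|\le\frac1{a-c}\int_c^a|p_\mu''|\le\frac{2m}\mu\,w(a,c).$$
The mean of a nondecreasing function over $[c,a]$ is at most its mean over $[b,a]$. Hence Lemma 2.2(ii) gives $w(a,c)\le3w(a,b)$, and
$$|p_\mu[a,b,c]|\le\frac{2\sqrt3\,m}\mu\sqrt{w(a,b)\,w(a,c)}.\tag{13}$$
By continuity, (13) also holds when $a=c$.

Apply (10) with $A=B(y)$ and $Z=\mathcal A^*h$, and define $U_{ij}:=\sqrt{w(\beta_i,\beta_j)}\,|W_{ij}|$. In each term of the triple sum, use (13) with $a$ the largest of the three eigenvalues. There are three possible positions for it, and the terms are symmetric in the indices. Thus
$$|D^3\theta_\mu(y)[h,h,h]|\le\frac{12\sqrt3\,m}\mu\sum_{i,j,k}U_{ij}U_{ik}|W_{jk}|\le\frac{22m}\mu\,\|U\|^2\|W\|.$$
By (8), we have $\|W\|\le\|h\|$ and
$$\|U\|^2=D^2\Phi(A)[Z,Z]+\|W\|^2/\kappa\le D^2\theta_\mu(y)[h,h].$$
This proves the claim. ∎

Recall that a convex $C^3$ function $\varphi$ is *self-concordant* if $|D^3\varphi[h,h,h]|\le2(D^2\varphi[h,h])^{3/2}$ everywhere. For any point $c$ and any $\tau>0$, consider the functions
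$$\frac\kappa{\varrho^2}\,\theta_\mu\qquad\text{and}\qquad\frac1{\tau\varrho^2}\Big(\theta_\mu+\frac\tau2\|\cdot-c\|^2\Big).\tag{14}$$
Each has Hessian at least $\varrho^{-2}I$, so each is self-concordant by Proposition 3.1.

For a strongly convex self-concordant $\varphi$, let $\delta:=\langle\nabla\varphi,(\nabla^2\varphi)^{-1}\nabla\varphi\rangle^{1/2}$ be the Newton decrement at the current point. We use two standard facts; see [16, sect. 4.1.5] and [6, sect. 9.6].

- **(N1)** If $\delta>1/4$, the Newton step damped by the factor $1/(1+\delta)$ decreases $\varphi$ by at least $\delta-\ln(1+\delta)>1/40$.
- **(N2)** If $\delta\le1/4$, then $\varphi-\min\varphi\le\delta^2$, and the decrement after a full Newton step is at most $2\delta^2$.

### 3.2. Proximal subproblems

Fix a point $c$. Put $g_\tau:=\theta_\mu+\frac\tau2\|\cdot-c\|^2$, and let $u_\tau$ be the minimizer of $g_\tau$.

**Lemma 3.2.** *Let $\nu>0$ and $\Delta:=\|u_\nu-c\|$. Without knowing $\Delta$, one can compute a point $x$ with $\|\nabla g_\nu(x)\|\le\nu\varrho$ in*
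$$O\big((1+\Delta^2/\varrho^2)\log(2+1/\nu)\big)$$
*steps.*

*Proof.* Let $j\ge0$ be the least integer with $2^j\nu\ge1$. Start at $c$. For $\tau=2^j\nu,2^{j-1}\nu,\dots,\nu$ in turn, take damped Newton steps on $g_\tau/(\tau\varrho^2)$ until its decrement is at most $1/4$.

Adding the inequalities $g_\tau(u_\tau)\le g_\tau(u_\nu)$ and $g_\nu(u_\nu)\le g_\nu(u_\tau)$ shows that $\|u_\tau-c\|\le\Delta$ for $\tau\ge\nu$. At the first stage $\tau\ge1$, so (12) gives
$$g_\tau(c)-\min g_\tau\le\tfrac12(4+\tau)\Delta^2\le\tfrac52\tau\Delta^2.$$
At a later stage, the starting point $u$ satisfies $g_{2\tau}(u)-\min g_{2\tau}\le\tau\varrho^2/8$ by (N2). Also $g_\tau\le g_{2\tau}$ and
$$\min g_{2\tau}\le g_{2\tau}(u_\tau)\le\min g_\tau+\tau\Delta^2/2.$$
Consequently,
$$g_\tau(u)-\min g_\tau\le\tau\varrho^2/8+\tau\Delta^2/2.$$
By (N1), every stage takes $O(1+\Delta^2/\varrho^2)$ steps.

After the last stage, take full Newton steps on $g_\nu$. Each at least halves the decrement $\delta$, and $\|\nabla g_\nu\|^2\le(4+\nu)\nu\varrho^2\delta^2$. Hence $O(\log(2+1/\nu))$ further steps suffice. ∎

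### 3.3. Reaching the region of quadratic convergence

We call $y$ *centered for $\mu$* if
$$\|\nabla\theta_\mu(y)\|\le\varrho/(4\kappa).$$
By (12), such a point satisfies $\|y-y_\mu\|\le\mu$, and the Newton decrement of $\kappa\theta_\mu/\varrho^2$ at $y$ is at most $1/4$.

**Proposition 3.3.** *There is a deterministic procedure, which does not use $r$, with the following property. From any $y$ with $\|y-y_\mu\|\le R:=8\mu\sqrt{\kappa\bar r}$, it finds a point centered for $\mu$ in*
$$O\big(\min\{(\kappa\bar r)^{1/3},\sqrt\kappa\}\log^4\kappa\big)$$
*steps.*

*Proof.* First fix a parameter $T\in[2,2\kappa]$. Put $A_t:=(1-1/T)^{-t}$, $\nu_t:=T^2/A_t$, and $x_0=z_0:=y$. For $t=1,2,\dots$, set
$$c_t:=(1-1/T)x_{t-1}+z_{t-1}/T.$$
Use Lemma 3.2 to find $x_t$ such that $v_t:=\nabla\theta_\mu(x_t)$ satisfies
$$\|v_t/\nu_t+x_t-c_t\|\le\varrho,\tag{15}$$
and set $z_t:=z_{t-1}-(A_t/T)v_t$. Stop when $x_t$ is centered.

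As in [15], consider the potential
$$E_t:=A_t\big(\theta_\mu(x_t)-\theta_\mu(y_\mu)\big)+\tfrac12\|z_t-y_\mu\|^2.$$
Since $A_t=A_{t-1}+A_t/T$, convexity and (15) give
$$\begin{aligned}E_t-E_{t-1}&\le\Big\langle v_t,\ A_{t-1}(x_t-x_{t-1})+\frac{A_t}T(x_t-z_{t-1})\Big\rangle+\frac{A_t^2}{2T^2}\|v_t\|^2\\&=A_t\langle v_t,x_t-c_t\rangle+\frac{A_t^2}{2T^2}\|v_t\|^2\\&=\frac{T^2}2\big(\|v_t/\nu_t+x_t-c_t\|^2-\|x_t-c_t\|^2\big)\\&\le\frac{T^2}2\big(\varrho^2-\|x_t-c_t\|^2\big).\end{aligned}$$
By (12), $E_0\le5R^2/2$. Summing, we obtain for every $K$
$$E_K+\frac{T^2}2\sum_{t=1}^K\|x_t-c_t\|^2\le\frac52R^2+\frac12KT^2\varrho^2.\tag{16}$$

This inequality bounds both the number of subproblems and their total difficulty. By (12) and $A_K\ge e^{K/T}$,
$$\|v_K\|^2\le8E_K/A_K\le(20R^2+4KT^2\varrho^2)\,e^{-K/T}.$$
Since $R/\varrho=88m\sqrt{\kappa\bar r}\le88m\kappa$, the iteration stops at some $K=O(T\log\kappa)$. Since $A_t\le e^{2t/T}$, we also have $\log(2+1/\nu_t)=O(\log\kappa)$ for all $t\le K$.

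Let $\Delta_t$ be the quantity $\Delta$ of Lemma 3.2 in subproblem $t$. Strong convexity and (15) give $\Delta_t\le\|x_t-c_t\|+\varrho$. By (16),
$$\sum_{t=1}^K\Delta_t^2\le10R^2/T^2+4K\varrho^2.$$
The total number of steps is therefore
$$O\Big(\Big(K+\frac{R^2}{T^2\varrho^2}\Big)\log\kappa\Big)=O\Big(T\log^2\kappa+\frac{\kappa\bar r}{T^2}\log^3\kappa\Big).\tag{17}$$

Now run one copy of this iteration for each $T\in\{2,4,\dots,2^{\lceil\log_2\kappa\rceil}\}$, together with Nesterov's accelerated gradient method for $\theta_\mu$. Advance these $O(\log\kappa)$ processes in rotation, one step at a time, and return the first centered point found.

One value of $T$ lies within a factor of two of $(\kappa\bar r)^{1/3}$. For that value, (17) is $O((\kappa\bar r)^{1/3}\log^3\kappa)$. By (12), the accelerated gradient method has objective error $O(R^2e^{-k/\sqrt{4\kappa}})$ after $k$ iterations [16, sect. 2.2], so it finds a centered point in $O(\sqrt\kappa\log\kappa)$ steps. The claim follows. ∎

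### 3.4. The algorithm and its convergence

The method runs in cycles. Each cycle lowers $\mu$ and then applies Newton's method to $\theta_\mu$. The cycle ends only if a residual test proves that $y_\mu\ne y^*$.

**Algorithm 3.4.** *Choose any $y^0$. Set $y:=y^0$ and $L:=\lceil\log_2(8\kappa^4)\rceil$. Stop whenever $F(y)=0$.*

*Phase 1.* Set $\mu:=\kappa\|F(y)\|$.

*Phase 2.* Repeat $L$ times: halve $\mu$, and replace $y$ by the centered point computed from it as in Proposition 3.3.

*Phase 3.* While
$$\|F(y)\|\le4\kappa\|\nabla\theta_\mu(y)\|,\tag{18}$$
replace $y$ by $y-\nabla^2\theta_\mu(y)^{-1}\nabla\theta_\mu(y)$. When (18) fails, begin a new cycle with Phase 1.

We can now state the main result. For the nearest EDM problem (1), it applies with $\kappa=n$ and gives (5).

**Theorem 3.5.** *Let $\theta$ satisfy (7) and (8), and let $y^0$ be arbitrary.*

(i) *Algorithm 3.4 has at most $r+1$ cycles. Unless it stops at $y^*$, it eventually takes only full Newton steps with a fixed $\mu$, and its iterates converge Q-quadratically to $y^*$.*

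(ii) *Let $0<\varepsilon\le1/4$. Put $\ell:=0$ if $r=0$, and otherwise*
$$\ell:=\min\{r,\ 1+\log_\kappa(\lambda_1/\lambda_r),\ \log_\kappa(1/\varepsilon)\}.$$
*The algorithm produces a point with $\|F(y)\|\le\varepsilon\|F(y^0)\|$ within*
$$O\Big((1+\ell)\big(\min\{(\kappa\bar r)^{1/3},\sqrt\kappa\}\log^5\kappa+\log\log(1/\varepsilon)\big)\Big)\tag{19}$$
*steps.*

*Proof.* We first check that Proposition 3.3 applies throughout Phase 2. After the first halving in a cycle, $\|y-y^*\|\le2\mu$ by (9). After a later halving, $y$ is centered for $2\mu$, so Proposition 2.3 gives $\|y-y^*\|\le2\mu+4\mu\sqrt{\kappa r}$. In both cases,
$$\|y-y_\mu\|\le2\mu+6\mu\sqrt{\kappa r}\le8\mu\sqrt{\kappa\bar r}.$$
Thus Phase 2 takes $O(\min\{(\kappa\bar r)^{1/3},\sqrt\kappa\}\log^5\kappa)$ steps per cycle.

Consider next Phase 3 of a cycle that started at $\hat y$. Its parameter satisfies
$$\mu\le\|F(\hat y)\|/(8\kappa^3).\tag{20}$$
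The phase starts at a centered point. By (N2), the decrement $\delta_k$ of $\kappa\theta_\mu/\varrho^2$ after $k$ Newton steps satisfies $2\delta_k\le2^{-2^k}$. By (12), $\|\nabla\theta_\mu(y)\|\le2\varrho\delta_k/\sqrt\kappa$. If (18) holds at that point, then
$$\|F(y)\|\le4\sqrt\kappa\,\varrho\,2^{-2^k}\le2^{-2^k}\|F(\hat y)\|.\tag{21}$$

Suppose that the cycle ends at $y$. The failure of (18) and the bound (12) give $\|F(y)\|>4\|y-y_\mu\|$. Hence, by (9),
$$\|F(y)\|\le2\|y-y_\mu\|+2\|y_\mu-y^*\|<\tfrac12\|F(y)\|+2\|y_\mu-y^*\|.$$
Using Proposition 2.3, the inequality $s(\mu)<2\mu$, and (20), we obtain
$$0<\|F(y)\|\le4\kappa^2s(\mu)\le\|F(\hat y)\|/\kappa.\tag{22}$$
In particular, $s(\mu)$ is one of the positive eigenvalues $\lambda_i$. By (20) and (22), the parameter $\mu'$ in Phase 3 of the next cycle satisfies
$$s(\mu')<2\mu'\le s(\mu)/\kappa.$$
Thus, if $j\ge1$ cycles end, there are $j$ positive eigenvalues of $B^*$ whose consecutive ratios exceed $\kappa$. It follows that
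$$j\le r\qquad\text{and}\qquad j\le1+\log_\kappa(\lambda_1/\lambda_r).\tag{23}$$

There are therefore at most $r+1$ cycles. If the algorithm does not stop, Phase 3 of the last cycle continues forever. Its iterates converge to $y_\mu$ by (N2), and to $y^*$ by (21), so $y_\mu=y^*$. They are Newton iterates for the strongly convex $C^3$ function $\theta_\mu$, and hence converge Q-quadratically. This proves (i).

For (ii), suppose that $j$ cycles have ended without reaching the required accuracy. Then $\kappa^{-j}>\varepsilon$ by (22), which together with (23) gives $j\le\ell$. So at most $1+\ell$ cycles contribute to the count. In each of them, $\|F(\hat y)\|\le\|F(y^0)\|$. By (21), after at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps in Phase 3, either the cycle has ended or the accuracy has been reached. Adding the cost of Phase 2 proves (19). ∎

We make three remarks on this theorem for problem (1).

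(R1) Put $\Lambda:=\log_2(1/\varepsilon)$. Since $\ell\le\min\{n,\Lambda\}\le n^{1/3}\Lambda^{2/3}$, we have $(1+\ell)\log\Lambda=O(n^{1/3}\Lambda)$. Also $(1+\ell)\log n\le\log(n/\varepsilon)$. Hence (5) is always
$$O\big(\min\{(n\bar r)^{1/3},\sqrt n\}\log^4n\,\log(n/\varepsilon)\big).$$
For bounded $r$, it is $O(n^{1/3}\log^5n+\log\log(1/\varepsilon))$.

(R2) A dual point gives a feasible primal point. Let $X:=\Pi_{\mathcal K^n_+}(D+\operatorname{Diag}y)$, so that $\operatorname{diag}X=F(y)$. Then $X-\frac12(F(y)e^T+eF(y)^T)$ is feasible for (1). By (9) and nonexpansiveness of the projection, its distance to $X^*$ is at most $(n+\sqrt n)\|F(y)\|$.

(R3) The dimension $r$ can be bounded in advance when $D$ has zero diagonal. By (6), $X^*=D+\operatorname{Diag}y^*+\Pi(-B^*)$. Taking diagonals gives $y^*\le0$, so $B^*\preceq JDJ$. Thus $r$ is at most the number of positive eigenvalues of $JDJ$. For example, suppose that the data come from points in $\mathbb R^d$, with arbitrary errors in the distances that involve $k$ of the points. The error matrix is a sum of $k$ matrices of the form $uv^T+vu^T$, each with at most one positive eigenvalue. Hence $r\le d+k$.

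## 4. Application to the $H$-weighted problem

In [18], problem (2) is solved by an accelerated proximal gradient method with objective error $O(1/k^2)$. When the weights are positive, a different dual of (2) has the form (7), so Theorem 3.5 applies to it.

Assume that $H$ is symmetric and $H_{ij}>0$ for all $i\ne j$. Let $\chi$ be the ratio of the largest to the smallest of these weights. Scaling $H$ does not change the solution, so we may assume $\min_{i\ne j}H_{ij}^2=2$.

On $\mathcal S^n_c:=\{G\in\mathcal S^n:\ Ge=0\}$, define
$$\mathcal L(G):=G-\tfrac12(ge^T+eg^T),\qquad g:=\operatorname{diag}G.$$
Up to scaling, this is the usual map from Gram matrices to distance matrices; see [1]. It is a bijection onto $\mathcal S^n_h$ with inverse $X\mapsto JXJ$, so it maps the positive semidefinite matrices in $\mathcal S^n_c$ onto the feasible set of (2). Its two summands are orthogonal, and therefore
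$$\|G\|^2\le\|\mathcal L(G)\|^2\le(n+1)\|G\|^2.$$
Thus, up to an additive constant, (2) becomes
$$\min\ \tfrac12\langle G,\mathcal QG\rangle-\langle C,G\rangle\quad\text{s.t.}\quad G\in\mathcal S^n_c,\ \ G\succeq0,\tag{24}$$
where $\mathcal QG:=\mathcal L^*(H\circ H\circ\mathcal L(G))$ and $C:=\mathcal L^*(H\circ H\circ D)$. Moreover,
$$2I\preceq\mathcal Q\preceq\kappa I,\qquad \kappa:=2(n+1)\chi^2.$$
Define
$$\theta_H(Y):=\tfrac12\langle Y,(\mathcal Q-I)^{-1}Y\rangle+\tfrac12\|\Pi(C+Y)\|^2,\qquad Y\in\mathcal S^n_c.$$

**Corollary 4.1.** *For positive off-diagonal weights, Theorem 3.5 holds for $\theta_H$ with $\kappa=2(n+1)\chi^2$. The minimizer $Y^*$ gives the solution $X^*=\mathcal L(\Pi(C+Y^*))$ of (2), and $\lambda_1,\dots,\lambda_r$ are the positive eigenvalues of $JX^*J$.*

*Proof.* Conditions (7) and (8) hold with $M=(\mathcal Q-I)^{-1}$ and with $\mathcal A^*$ the inclusion of $\mathcal S^n_c$ in $\mathcal S^n$. Put $G:=\Pi(C+Y^*)\in\mathcal S^n_c$. The equation $\nabla\theta_H(Y^*)=0$ gives $Y^*=G-\mathcal QG$. Hence $G=\Pi(G-(\mathcal QG-C))$, which is the optimality condition for (24). Finally, $JX^*J=G$. ∎

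For bounded $\chi$, the step count has the same order as in the unweighted case. The spectral decompositions still have order $n$, but the linear systems now have order $n(n-1)/2$.

## 5. A comparison with the semismooth Newton method

The following example shows that (5) does not hold for the unmodified iteration (4), even from the usual starting point $y^0=0$.

*Example 5.1.* Let $n\ge8$ be a power of two. Take an orthonormal basis $h_1=e/\sqrt n,h_2,\dots,h_n$ whose entries are all $\pm1/\sqrt n$. Put $c_j:=(2n)^{-j}$ and
$$X^*:=h_2h_2^T-h_1h_1^T,\qquad S:=\sum_{j=3}^nc_jh_jh_j^T,$$
$$y^*:=-\operatorname{diag}S,\qquad D:=X^*-S-\operatorname{Diag}y^*.$$
For $t\ge0$, formula (6) gives
$$F(y^*+te)=\frac1n\Big(2t+\sum_{j=3}^n\max\{t-c_j,0\}\Big)e.\tag{25}$$
Thus $y^*$ solves (3), $X^*$ solves (1), and $r=1$. The point $y^0=0$ corresponds to $t_0=n^{-1}\sum_{j\ge3}c_j\in(c_4,c_3)$.

Suppose that $c_j<t<c_{j-1}$ with $4\le j<n$. Then $B(y^*+te)$ is nonsingular on $e^\perp$, so $F$ is continuously differentiable near $y^*+te$. By (25), $e$ is an eigenvector of its Jacobian. One step of (4) therefore leads to $y^*+t^+e$ with
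$$t^+=\frac{c_j+\dots+c_n}{n-j+3}\in(c_{j+1},c_j).$$
By induction, $y^k=y^*+t_ke$ with $t_k>c_{k+4}$ for all $k\le n-4$. For these $k$,
$$\frac{\|F(y^k)\|}{\|F(y^0)\|}\ge\frac{2t_k}{nt_0}>\frac{2c_n}{nc_3}>(2n)^{-n}.$$

For $\varepsilon=(2n)^{-n}$, iteration (4) thus needs more than $n-4$ steps. Algorithm 3.4 needs $O(n^{1/3}\log^5n)$, because $\ell=1$ and $\log\log(1/\varepsilon)=O(\log n)$.

Armijo backtracking with a constant at most $1/2$ does not change these iterates. Indeed, by (25), the derivative of $t\mapsto\theta(y^*+te)$ is convex for $t\ge0$ and lies above its tangents. Each unit step therefore achieves at least half the decrease predicted by the linear model.

## 6. Conclusion and future research

We have extended the local convergence theorem of [18] to a global theorem for a smoothed Newton method. The quadratic rate is retained, and the worst-case step count falls below the order $\sqrt n$ when the embedding dimension of the solution is polynomially smaller than $\sqrt n$. The same holds for positive weights of bounded ratio.

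The bounds count steps in exact arithmetic. We have not optimized the logarithmic factors or tested the method numerically, and we make no claim that it outperforms (4) on typical data. We do not know whether the exponent $1/3$ can be lowered, or whether the order $\sqrt n$ can be beaten for solutions of arbitrary dimension. Zero weights and additional fixed distances also remain to be treated, since the strong convexity in (8) can fail in those cases.
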